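# The Signaling Cost of Hierarchy in Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive interference cancellation (SIC) introduces hierarchy in the energy-efficient power control game, but each user then needs to know his decoding rank. Announcing the best order of $K$ users takes $\log_2K!$ bits. We determine the shortest broadcast with which the energy-efficiency of that order can be approached. The setting is a large random CDMA system with fixed load, perfect cancellation, equal rates and no power cap. The channel gains are i.i.d., continuous and satisfy a moment condition, and each user knows his own. At an exact equilibrium, $\log_2e$ bits per user are asymptotically necessary and sufficient. If SINR errors worth $\Delta$ ranks are tolerated, with $\Delta$ fixed and $2\Delta$ not an integer, the cost is given by the largest eigenvalue of an explicit matrix. For $1\ll\Delta\ll\sqrt{K/\ln K}$ it is $\pi^2/(8\Delta^2)$ nats per user. In these regimes, a scheme that uses a vanishing fraction of this cost performs asymptotically like a random decoding order.

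## I. Introduction

We consider a multiple access channel whose users selfishly choose their powers to maximize the number of bits they deliver per joule [1]. Lasaulce, Hayel, El Azouzi and Debbah [2] proposed hierarchy as a way of trading signaling for performance in this game. In one of their schemes the base station (BS) implements SIC. They computed the Nash equilibrium (NE) for each decoding order, and showed that two measures of network efficiency are maximized by sorting the users according to their channels. They also observed that a random order can be drawn from an external signal at no signaling cost. This gives two points of the trade-off: the best order for $\log_2K!$ bits per block, and a random order for none. We ask how far these two points can be improved.

The closest work on this question is that of Bonneau, Debbah, Altman and Hjørungnes [3]. They noted the cost $\log K!$, and pointed out that in the non-atomic limit a user can deduce his rank from the quantile of his own gain (see also [4]). With $K$ users this estimate is off by about $\sqrt K$ ranks, so the resulting powers are not an equilibrium for the realized channels. Thus an exact equilibrium is free if the order ignores the channels, and an efficient order is free if the equilibrium may be inexact. We find the cost of having both. Under the assumptions of Sec. II, we prove the following.

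1. An exact NE with asymptotically optimal efficiency costs $(1+o(1))K\log_2e$ bits. With a constant fraction fewer bits, every scheme loses a constant fraction of the efficiency.
2. If the SINRs may be off by the equivalent of $\Delta$ ranks, the cost per user is a staircase in $\Delta$, with values $1.443,\ 0.671,\ 0.390,\ 0.255,\dots$ bits. We determine it everywhere except at the jumps. We also obtain the sharp constant when $1\ll\Delta\ll\sqrt{K/\ln K}$.
3. No scheme that uses a vanishing fraction of this cost improves asymptotically on the random order of [2].

Our cost is an average-case version of the coordination complexity of Cummings *et al.* [5]. The constant $\log_2e$ is familiar from minimal perfect hashing [6]. Kang and Yu [7] showed that it is the feedback per user needed to schedule an unknown set of active users without collision. Related results cover general downlink messages [8] and slots holding several keys [9], and keys confined to windows of slots appear in recent hashing constructions [10]. Our scheme borrows the random search of [6], [7], and for exact equilibria it is simply perfect hashing inside channel classes.

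The lower bounds of that literature do not apply here, because they rely on the set of users being unknown. Our users have known identities and individual decoders, so that distinct ranks cost nothing. We have to show that even a very rough agreement between ranks and channels destroys all the value of the identities. The main tools are an entropy inequality, which decouples different parts of the order, and the Brunn–Minkowski inequality, which shows that uneven power grids do not help.

Sec. II gives the model, and Sec. III turns power control into a problem about ranks. Sec. IV establishes the signaling threshold, and Sec. V treats short messages. Numerical values and open questions are in Secs. VI and VII. The longer proofs are in the appendices.

## II. Signal model and review of the game with SIC

### *A. Signal model*

We use the random CDMA version of the model of [2], with $K$ users and spreading factor $N$. All limits are taken as $K\to\infty$ with $K/N\to\alpha\in(0,\infty)$. The gains $g_i=|h_i|^2>0$ are i.i.d. with a continuous distribution function.

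A decoding order is a permutation $r$ of $\{1,\dots,K\}$, where the user of *rank* $r_i=1$ is decoded last. Cancellation is perfect and the powers $p_i>0$ are not capped. The users have a common rate, normalized to 1. The SINR and the utility of user $i$ are

$$x_i=\frac{p_ig_i}{\sigma^2+\frac1N\sum_{j:\,r_j<r_i}p_jg_j},\qquad u_i=\frac{f(x_i)}{p_i}. \tag{1}$$

The efficiency function $f$ is continuous and sigmoidal, with $f(x)/x$ strictly increasing up to a point $\beta^*$ and strictly decreasing afterwards.

### *B. Review of the game with SIC*

For a given order, the unique NE has $x_i=\beta^*$ for all $i$ [2, Prop. 5], that is,

$$p_i=\frac{\sigma^2\beta^*}{g_i}\,\theta^{\,r_i-1},\qquad \theta=1+\frac{\beta^*}{N}. \tag{2}$$

The two measures of network efficiency in [2] are the social welfare $w=\sum_iu_i$ and the efficiency $v=\sum_if(x_i)/\sum_ip_i$ of the equivalent virtual MIMO network. At the NE, $w$ is largest when the gains decrease with the rank, and $v$ is largest when they increase with it [2, Props. 8 and 10].

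We write $\Phi$ for either measure. **We assume $\mathbb E[g_i]<\infty$ when $\Phi=w$, and $\mathbb E[1/g_i]<\infty$ when $\Phi=v$.** Rayleigh fading satisfies only the first condition, and Nakagami-$m$ fading with $m>1$ satisfies both. We denote by $\Phi^*$ and $\Phi^{\rm rand}$ the values of $\Phi$ at the NE of the best order and of a uniformly random order.

### *C. Information assumptions*

As in [2], the BS knows all the gains and each user knows only his own. Everybody also observes an arbitrary random variable $S$ that is independent of the gains.

*Definition 1 (Scheme): In a $b$-bit scheme, the BS chooses an order $r$ and a message $M\in\{0,1\}^b$ as functions of $(g_1,\dots,g_K,S)$, and broadcasts $M$. User $i$ then chooses $p_i$ as a function of $(i,g_i,M,S)$.*

These functions are only required to be measurable. Individual messages can be included in $M$, and private randomization in $S$.

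*Definition 2 (Accuracy): An outcome $(p,r)$ is $\Delta$-accurate if $\theta^{-\Delta}\le x_i/\beta^*\le\theta^{\Delta}$ for all $i$.*

By (2), a factor $\theta$ corresponds to one rank. The $0$-accurate outcomes are exactly the equilibria. We consider two regimes:

- **(F)** $\Delta\ge0$ is fixed;
- **(G)** $\Delta\to\infty$ and $\Delta=o(\sqrt K)$.

## III. From powers to ranks

In this section $\Delta=o(K)$ and $K$ is large. Define

$$z_i=1+\log_\theta\frac{p_ig_i}{\sigma^2\beta^*},$$

which is the rank at which $p_i$ would be the equilibrium power. Choosing $p_i$ is the same as choosing $z_i$.

From rank $r_i$ to the next, the denominator in (1) is multiplied by $1+x_i/N$. Write the SINR at rank $k$ as $\beta^*\theta^{\xi_k}$. The user $i$ of rank $k$ then has

$$z_i=k+\xi_k+c_k,\qquad c_k=\sum_{l<k}\log_\theta\frac{1+\beta^*\theta^{\xi_l}/N}{1+\beta^*/N}. \tag{3}$$

Each summand vanishes at $\xi_l=0$, and its derivative lies in $[0,\beta^*\theta^{\xi_l}/N]$. With $C=2\alpha\beta^*$ we obtain

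$$|\xi_k|\le\Delta\quad\Longrightarrow\quad|c_{k+1}-c_k|\le C\Delta/K. \tag{4}$$

In particular, $|z_i-r_i|\le(1+C)\Delta$ in every $\Delta$-accurate outcome.

We say that integers $J_1,\dots,J_m$, called *claims*, are *$W$-feasible* if some permutation $r$ of $\{1,\dots,m\}$ satisfies $J_i\le r_i\le J_i+W-1$ for all $i$. Feasibility implies

$$D(t):=\#\{i:J_i\le t\}-t\in\{0,\dots,W-1\}\qquad(0\le t\le m). \tag{5}$$

The next result shows that, up to a bounded amount of extra information, accurate powers are feasible claims.

*Proposition 3:* (POWERS REVEAL RANKS). *Fix $\kappa>0$ and let $W=\lfloor2(1+\kappa)\Delta\rfloor+1$. For large $K$ there are $H$ maps $F:\mathbb R\to\mathbb Z$, with $H$ independent of $K$, such that every $\Delta$-accurate outcome satisfies, for one of these maps,*

$$F(z_i)\le r_i\le F(z_i)+W-1\quad\text{for all }i.$$

*Proof:* If $\Delta=0$ then $z_i=r_i$. Otherwise, by (4), $c_k=\Delta\,\chi(k/K)$ for a $C$-Lipschitz function $\chi$ that vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. By the Arzelà–Ascoli theorem these functions have a finite $\kappa/2$-net in the uniform norm. Let $\tilde\chi$ be an element of the net within $\kappa/2$ of $\chi$. By (3),

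$$|z_i-\Delta\tilde\chi(z_i/K)-r_i|\le\Delta\Big(1+\frac\kappa2+\frac{C(1+C)\Delta}{K}\Big)\le(1+\kappa)\Delta .$$

Take $F(z)=\lceil z-\Delta\tilde\chi(z/K)-(1+\kappa)\Delta\rceil$. ■

We now express efficiency in terms of ranks. Write $g_i=a(U_i)$ if $\Phi=w$, and $1/g_i=a(U_i)$ if $\Phi=v$. Here $U_i$ is the upper quantile, which is uniform on $(0,1)$ and known to user $i$. The function $a$ is positive, strictly decreasing and integrable. In both cases the best order sorts the $U_i$ increasingly.

Put $\psi(t)=e^{-\alpha\beta^*t}$ if $\Phi=w$, and $\psi(t)=e^{\alpha\beta^*t}$ if $\Phi=v$. Let

$$A(r)=\frac1K\sum_ia(U_i)\,\psi(r_i/K),\qquad \operatorname{dist}(r)=\frac1K\sum_i\Big|\frac{r_i}K-U_i\Big|.$$

Uniformly over $\Delta$-accurate outcomes, $x_i\to\beta^*$ and $z_i-r_i=o(K)$. In the respective cases we therefore have

$$w=(1+o(1))\frac{Kf(\beta^*)}{\sigma^2\beta^*}A(r),\qquad v=(1+o(1))\frac{f(\beta^*)}{\sigma^2\beta^*A(r)}. \tag{6}$$

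*Proposition 4:* (EFFICIENCY MEANS APPROXIMATE SORTING). *Consider $\Delta$-accurate outcomes.*

*(a) If $\operatorname{dist}(r)\to0$ in probability, then $\Phi/\Phi^*\to1$ in probability.*

*(b) For every $\gamma>0$ there is $\eta>0$ such that, with probability tending to 1, every such outcome with $\Phi\ge(1-\eta)\Phi^*$ has $\operatorname{dist}(r)\le\gamma^2$.*

*Proof:* The laws $\Gamma$ on $[0,1]^2$ with uniform marginals form a weakly compact set. On this set $A(\Gamma)=\int a(u)\psi(t)\,d\Gamma$ is positive and continuous, as one sees by approximating $a$ in $L^1$ by continuous functions. Let $\Gamma_0$ be the law carried by the diagonal. Hoeffding's covariance identity gives

$$A(\Gamma_0)-A(\Gamma)=\iint\big[\min(u,t)-\Gamma([0,u]\times[0,t])\big]\,da(u)\,d\psi(t).$$

The bracket is continuous and nonnegative, and $a$ and $\psi$ are strictly monotone. So $\Gamma_0$ is the unique maximizer of $A$ if $\Phi=w$, and the unique minimizer if $\Phi=v$. By compactness, $A(\Gamma)/A(\Gamma_0)$ is bounded away from 1 on the set where $\int|u-t|\,d\Gamma\ge\gamma^2$.

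By the strong law of large numbers and the same approximation of $a$, the following holds almost surely. Every sequence of orders has a subsequence along which the empirical law of $(U_i,r_i/K)$ tends to some $\Gamma$, with $A(r)\to A(\Gamma)$ and $\operatorname{dist}(r)\to\int|u-t|\,d\Gamma$. For the best order the limit is $\Gamma_0$. Both statements now follow from (6). ■

## IV. The signaling threshold

For $W\ge1$ let $T_W$ be the matrix indexed by $0\le d,d'\le W-1$ with entries

$$T_W(d,d')=\frac1{(d'-d+1)!}\ \text{ if }d'\ge d-1,\qquad T_W(d,d')=0\ \text{ otherwise}.$$

Matrices of this kind are classical in the theory of the Kolmogorov–Smirnov statistic [11]. Let $\mu_W\in[1,e)$ be the Perron eigenvalue of $T_W$, and let $R_W=1-\ln\mu_W$. The threshold, in bits, is

$$b^*=K\,R_{\lfloor2\Delta\rfloor+1}\log_2e\quad\text{in (F)},\qquad b^*=\frac{\pi^2K}{8\Delta^2}\log_2e\quad\text{in (G)}. \tag{7}$$

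Since $\mu_1=1$, we have $b^*=K\log_2e$ for exact equilibria.

### *A. Lower bound*

*Proposition 5:* (NO SCHEME BEATS THE THRESHOLD). *Assume (F) or (G). For every $\zeta\in(0,1)$ there is $\eta>0$ such that every sequence of schemes with $b\le(1-\zeta)b^*$ satisfies*

$$\mathbb P\big(\text{the outcome is }\Delta\text{-accurate and }\Phi\ge(1-\eta)\Phi^*\big)\to0 .$$

The proof rests on the following estimate, which is proven in Appendix A.

*Lemma 6:* (DIFFUSE CLAIMS ARE RARELY FEASIBLE). *Either let $W$ be fixed and $\rho=R_W$, or let $W\to\infty$ with $W=o(\sqrt K)$ and $\rho=\pi^2/(2W^2)$. For every $\zeta\in(0,1)$ there are an integer $\tau$ and a number $\delta>0$ such that the following holds for large $K$, with $L=\tau W^2$.*

*Let $J_1,\dots,J_K$ be independent claims. Suppose that at most $\delta K$ of them are constants, and that each of the others falls in any given set of $L$ consecutive integers with probability at most $\delta$. Then they are $W$-feasible with probability at most $e^{-(1-\zeta)K\rho}$.*

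*Proof of Proposition 5:* Choose $\kappa$ so small that the $W$ of Prop. 3 satisfies $K\rho\log_2e\ge(1-\zeta/4)b^*$ for large $K$. Take $\tau$ and $\delta$ from Lemma 6, applied with $\zeta/4$. Choose $\gamma>0$ such that

$$\gamma\le\delta/2,\qquad5\sqrt\gamma\le\delta,\qquad2\gamma^{\delta/4}\le1/e,$$

and take $\eta$ from Prop. 4(b).

Fix a value of $S$, a message, and one of the $H$ maps $F$. Let $J_i=F(z_i)$, where $z_i$ is what user $i$ would play on receiving this message. Then $J_i$ is a function of $U_i$ alone, so these claims are independent. Call user $i$ *close* if $|J_i-KU_i|\le2\gamma K$. Let $E$ be the event that the claims are $W$-feasible and at most $\gamma K$ users are not close.

An outcome with $\operatorname{dist}(r)\le\gamma^2$ has $|r_i-KU_i|\le\gamma K$ for all but $\gamma K$ users. If it is also $\Delta$-accurate, then by Prop. 3 the event $E$ occurs for the message actually sent and some $F$. It therefore suffices to bound $\mathbb P(E)$ and to sum over messages and maps.

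Call user $i$ *rare* if his probability of being close is less than $\sqrt\gamma$. The probability that at least $\delta K/2$ rare users are close is at most $2^K\gamma^{\delta K/4}\le e^{-K}$.

Now reveal, for each user, whether he is both close and not rare. If he is not, reveal his claim too. Given this information the claims are still independent, and the revealed ones are constants. For any set $I$ of $L\le\gamma K$ consecutive integers,

$$\mathbb P(J_i\in I\text{ and }i\text{ is close})\le5\gamma,$$

because this event confines $U_i$ to an interval of length $5\gamma$. Hence an unrevealed claim falls in $I$ with conditional probability at most $5\sqrt\gamma\le\delta$.

On $E$, at most $\delta K$ claims are revealed unless at least $\delta K/2$ rare users are close. Lemma 6 therefore gives

$$\mathbb P(E)\le e^{-K}+e^{-(1-\zeta/4)K\rho}\le2\cdot2^{-(1-\zeta/2)b^*}.$$

The sum over the $H2^b$ choices is at most $2H\,2^{-\zeta b^*/2}$. This tends to 0 uniformly in $S$. ■

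### *B. A scheme that attains the bound*

*Proposition 7:* (THE THRESHOLD IS ACHIEVABLE). *Assume that $\Delta=0$, or that $\Delta$ is fixed and $2\Delta$ is not an integer, or that $\Delta\to\infty$ with $\Delta=o(\sqrt{K/\ln K})$. Then there are schemes with $b\le(1+o(1))b^*$ whose outcome is always $\Delta$-accurate and satisfies $\Phi/\Phi^*\to1$ in probability.*

We use the following counterpart of Lemma 6, which is proven in Appendix B.

*Lemma 8:* (RANDOM CLAIMS). *(a) For $m\ge W$ there is a law $\nu_{m,W}$ on $\mathbb Z$ such that $m$ independent claims drawn from it are $W$-feasible with probability at least $e^{-mR_W}/(eW)^2$.*

*(b) As $W\to\infty$, $R_W\le(1+o(1))\pi^2/(2W^2)$.*

*Proof of Proposition 7:* Choose integers $B\to\infty$ with $B\le\ln K$ and $B\ln K=o(b^*)$. If $\Delta=0$, let $W=1$. Otherwise let $W$ be the largest integer such that

$$\frac{W-1}2+\frac1K+\frac{2C\Delta}B\le\Delta. \tag{8}$$

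For fixed $\Delta$, eventually $W=\lfloor2\Delta\rfloor+1$. For growing $\Delta$, $W\sim2\Delta$. Using Lemma 8(b) in the second case, we get $KR_W\log_2e\le(1+o(1))b^*$.

*Classes.* User $i$ belongs to class $s=\lceil BU_i\rceil$, which he knows. Let $m_s$ be the size of class $s$, and let $o_s=\sum_{s'<s}m_{s'}$. With probability tending to 1, all sizes lie in $[K/(2B),2K/B]$, and hence exceed $W$.

*Order.* For each size $m\ge W$, the common randomness contains $\lceil K(eW)^2e^{mR_W}\rceil$ independent tables. Each table gives every user an independent claim of law $\nu_{m,W}$. For class $s$, the BS selects the first table for size $m_s$ in which the claims of that class are $W$-feasible. By Lemma 8(a), one exists except with probability $e^{-K}$. The class receives the ranks $o_s+1,\dots,o_s+m_s$, assigned so that $J_i\le r_i-o_s\le J_i+W-1$.

*Powers.* User $i$ of class $s$ plays

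$$z_i=o_s+J_i+\frac{W-1}2+\hat c_s,$$

where $\hat c_s$ is $c_{o_s+1}$ rounded to the nearest multiple of $1/K$. This number depends only on the classes before $s$, so the BS can compute it recursively.

*Accuracy.* Suppose that $|\xi_l|\le\Delta$ for all $l<k$, and that rank $k$ belongs to class $s$. By (4), $|\hat c_s-c_k|\le1/K+2C\Delta/B$. Then (3) and (8) give $|\xi_k|\le\Delta$. When $\Delta=0$, the same induction gives $\hat c_s=c_k=\xi_k=0$.

*Message.* For each class the BS sends $m_s$, $\hat c_s$ and the index of the table. Since $\sum_sm_s=K$ and $|c_k|\le C\Delta$, this takes $KR_W\log_2e+O(B\ln K)$ bits. If a size is out of range or a search fails, one further bit tells the users to play the NE of the order $r_i=i$.

*Efficiency.* When no failure occurs, $|r_i/K-U_i|$ is at most $1/B$ plus the Kolmogorov distance between the empirical law of the $U_i$ and the uniform law. So $\operatorname{dist}(r)\to0$ in probability, and Prop. 4(a) applies. ■

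If $2\Delta$ is a positive integer, Prop. 7 can be applied with a slightly smaller tolerance. The cost then lies between the two adjacent steps of the staircase.

### *C. Approximate equilibria*

The tolerance $\Delta$ has a game-theoretic meaning. Call an outcome an *$\varepsilon$-equilibrium* if, for the realized gains and order, every user obtains at least $1-\varepsilon$ times the utility of his best response.

*Corollary 9:* (BITS VERSUS REGRET). *Assume that $f$ is $C^2$ near $\beta^*$ and that $c_f:=-(\beta^*)^2f''(\beta^*)/f(\beta^*)>0$. If $K^2\varepsilon\to\infty$ and $\varepsilon K\ln K\to0$, then Props. 5 and 7 hold for $\varepsilon$-equilibria with*

$$b^*=\frac{\pi^2c_f\,(\alpha\beta^*)^2}{16\,K\varepsilon}\,\log_2e .$$

*Proof:* Suppose a user has SINR $\beta^*e^y$. The ratio of his utility to that of his best response is $e^{-y}f(\beta^*e^y)/f(\beta^*)$. This is unimodal in $y$ and equals $1-c_fy^2/2+o(y^2)$. Put $\Delta=(N/\beta^*)\sqrt{2\varepsilon/c_f}$. Every $\varepsilon$-equilibrium is then $(1+o(1))\Delta$-accurate. Conversely, for a suitable $\Delta'=(1-o(1))\Delta$, every $\Delta'$-accurate outcome is an $\varepsilon$-equilibrium. Substitute in (7). ■

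The restriction $\Delta=o(\sqrt K)$ in Prop. 5 is of the right order. Under the rule of [3], the BS sorts the users, sends nothing, and user $i$ plays $z_i=KU_i$. Then $\Delta_0=\max_i|z_i-r_i|$ is $O(\sqrt K)$ in probability. All powers are within a factor $\theta^{\pm\Delta_0}$ of (2), so the outcome is $2\Delta_0$-accurate. No signaling is therefore needed to be $\Delta$-accurate with probability tending to 1 when $\Delta\gg\sqrt K$.

## V. Short messages and the random decoding order

So far we have asked for the efficiency of the best order. One might hope that a much shorter message, for instance a few statistics of the gains, would recover a fixed part of its advantage over a random order. It does not.

*Proposition 10:* (RANDOM ORDER IS OPTIMAL AT LOW RATES). *Assume (F) or (G). For every sequence of schemes with $b=o(b^*)$ and every $\eta>0$,*

$$\mathbb P\big(\text{the outcome is }\Delta\text{-accurate and }|\Phi/\Phi^{\rm rand}-1|>\eta\big)\to0 .$$

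The proof is in Appendix C. In particular, the random order proposed in [2] is asymptotically optimal among all schemes that reach an exact equilibrium with $o(K)$ bits.

## VI. Numerical examples

The first steps of the staircase are as follows.

| Tolerance | $W$ | $\mu_W$ | $b^*/K$ (bits per user) |
|---|---|---|---|
| $0\le\Delta<1/2$ | 1 | $1$ | 1.443 |
| $1/2<\Delta<1$ | 2 | $1+1/\sqrt2$ | 0.671 |
| $1<\Delta<3/2$ | 3 | 2.0747 | 0.390 |
| $3/2<\Delta<2$ | 4 | 2.2780 | 0.255 |
| $2<\Delta<5/2$ | 5 | 2.3997 | 0.180 |

To see what these bits buy, consider the social welfare under Rayleigh fading, for which $a(u)=\ln(1/u)$. By (6) and an integration by parts,

$$\frac{w^*}{w^{\rm rand}}\to\frac1{1-e^{-\alpha\beta^*}}\int_0^{\alpha\beta^*}\frac{1-e^{-t}}t\,dt .$$

For $f(x)=(1-e^{-x})^{100}$ we have $\beta^*\approx6.47$, and at load $\alpha=1$ this ratio is about $2.45$.

With $K=N=128$, one rank is worth $0.21$ dB, and listing the order takes about 716 bits. The value of $b^*$ is 185 bits for an exact equilibrium and 23 bits for a tolerance of $\pm0.5$ dB. These are leading terms only, and the overhead in Prop. 7 is not negligible at this size.

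## VII. Conclusion

For the SIC hierarchy of [2] in large CDMA systems, the signaling needed to approach the best equilibrium falls from $\log_2K!$ to $K\log_2e$ bits, and it cannot fall further. Tolerating small SINR errors lowers the cost according to (7), in the ranges covered by Prop. 7. Far below the threshold, nothing improves on a random order.

Several questions remain open. We have not determined the best efficiency at a fixed fraction of $b^*$, the cost at the jumps of the staircase, or the sharp cost for $\Delta$ between $\sqrt{K/\ln K}$ and $\sqrt K$. Our scheme also uses exhaustive search, and it would be useful to attain $R_W$ with a fast encoder.

## Appendix A
## Proof of Lemma 6

Let $n_t$ denote the number of claims equal to $t$. We first prove two auxiliary results. The first follows the entropy method behind Shearer's lemma and the inequalities of Finner's type [12]. What matters here is that its exponent is close to 1.

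*Lemma 11:* (DECOUPLING). *Let the $J_i$ be independent, and let the $I_s$ be finitely many disjoint finite sets with $\mathbb P(J_i\in I_s)\le\delta<1/e$ for all $i,s$. If each event $E_s$ is determined by $(n_t)_{t\in I_s}$, then*

$$\mathbb P\Big(\bigcap_sE_s\Big)^{1+\epsilon}\le\prod_s\mathbb P(E_s),\qquad\epsilon=\frac1{(1-\delta)(\ln(1/\delta)-1)}.$$

*Proof:* Let $G(q,p)=q\ln(q/p)-q+p\ge0$. The relative entropy of two laws is $\mathrm{KL}(Q\|P)=\sum_tG(Q(t),P(t))$. For $0<p\le\delta$ and $0\le q\le1$, Taylor's formula gives

$$G(q,p)=(q-p)^2\int_0^1\frac{(1-y)\,dy}{p+y(q-p)}\ge(q-p)^2\int_0^1\frac{1-y}{\delta+y}\,dy\ge(q-p)^2\big(\ln(1/\delta)-1\big).$$

The inequality $\ln y\le y-1$ gives $G(1-q,1-p)\le(q-p)^2/(1-p)$. Hence $G(1-q,1-p)\le\epsilon\,G(q,p)$.

Let $J_i^s$ equal $J_i$ if $J_i\in I_s$, and a blank symbol otherwise. Let $P_i$ be the law of $J_i$, let $Q_i\ll P_i$, and let $P_i^s,Q_i^s$ be the corresponding laws of $J_i^s$. The blank contributes at most $\epsilon\,G(Q_i(I_s),P_i(I_s))$ to $\mathrm{KL}(Q_i^s\|P_i^s)$. By the log-sum inequality this is at most $\epsilon\sum_{t\in I_s}G(Q_i(t),P_i(t))$. Summing over the disjoint sets,

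$$\sum_s\mathrm{KL}(Q_i^s\|P_i^s)\le(1+\epsilon)\,\mathrm{KL}(Q_i\|P_i). \tag{9}$$

Now let $Q$ be the joint law of the claims conditioned on $\bigcap_sE_s$, which we may assume has positive probability. Data processing, the chain rule and convexity give

$$\ln\frac1{\mathbb P(E_s)}\le\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q_{J_i^s\mid J^s_{<i}}\,\|\,P_i^s\big)\le\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q_{J_i^s\mid J_{<i}}\,\|\,P_i^s\big).$$

Sum over $s$, apply (9), and use the chain rule again. The total is at most $(1+\epsilon)\,\mathrm{KL}(Q\|\prod_iP_i)$, which equals $(1+\epsilon)\ln(1/\mathbb P(\bigcap_sE_s))$. ■

The second result says that a constant intensity is asymptotically best for Poisson claims. The *range* of a sequence or function is its maximum minus its minimum. The representation by a volume is a cyclic version of the one studied by Stanley and Pitman [13].

*Lemma 12:* (UNIFORM INTENSITY IS BEST). *For each $W$ there is a constant $C_W$ with the following property. If $n_1,\dots,n_L$ are independent Poisson variables with arbitrary means, then the sums $\sum_{l\le t}(n_l-1)$, $0\le t\le L$, have range at most $W-1$ with probability at most $C_We^{-LR_W}$.*

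*Proof:* By continuity we may assume that the means are positive. Let $T(\lambda)$ be the matrix with entries $\lambda^{d'-d+1}T_W(d,d')$, and let

$$Z(\lambda_1,\dots,\lambda_n)=\operatorname{tr}\big[T(\lambda_1)\cdots T(\lambda_n)\big].$$

Extend $(\lambda_t)$ periodically to $\mathbb Z$, and define $\Lambda_t$ by $\Lambda_0=0$ and $\Lambda_t-\Lambda_{t-1}=\lambda_t$. Consider the nondecreasing sequences $(y_k)_{k\in\mathbb Z}$ such that

$$y_{k+n}=y_k+\Lambda_n,\qquad\Lambda_{k-W}\le y_k\le\Lambda_k\qquad(k\in\mathbb Z).$$

In the coordinates $(y_1,\dots,y_n)$ they form a polytope. We claim that its volume is $Z$.

The sequence $d_t=\max\{k:y_k\le\Lambda_t\}-t$ is $n$-periodic. Up to a null set, the bounds on $y_k$ say exactly that $0\le d_t\le W-1$ for all $t$. Given $(d_t)$, the points $y_{d_0+1},\dots,y_{d_0+n}$ range over a product of ordered simplices, with $d_t-d_{t-1}+1$ points in $(\Lambda_{t-1},\Lambda_t]$. These coordinates differ from $(y_1,\dots,y_n)$ by a permutation and a translation. This piece therefore has volume $\prod_{t=1}^nT(\lambda_t)(d_{t-1},d_t)$, and summing over $(d_t)$ proves the claim.

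The constraints are jointly linear in $(y,\lambda)$. By the Brunn–Minkowski inequality, $Z^{1/n}$ is concave in $\lambda$. It is also invariant under cyclic shifts and homogeneous of degree 1. With $\bar\lambda=\Lambda_n/n$, averaging over the shifts gives $Z\le\bar\lambda^n\operatorname{tr}T_W^n\le W(\bar\lambda\mu_W)^n$. Since $\bar\lambda e^{-\bar\lambda}\le1/e$,

$$e^{-\Lambda_n}Z\le We^{-nR_W}. \tag{10}$$

Now let $\lambda_1,\dots,\lambda_L$ be the given means. The probability to be bounded is at most the sum of the entries of $\prod_{t\le L}e^{-\lambda_t}T(\lambda_t)$. Append $W$ means equal to 1. All entries of $(e^{-1}T_W)^W$ are at least some $c>0$ depending only on $W$. The sum is therefore at most $e^{-\Lambda_n}Z/c$ with $n=L+W$, and (10) concludes the proof. ■

*Reduction to one block.* Cut $\{1,\dots,K\}$ into $\lfloor K/L\rfloor$ blocks $I_s$ of $L$ consecutive integers and a remainder. Let $E_s$ be the event that the partial sums of $n_t-1$ along $I_s$, including the empty sum, have range at most $W-1$. By (5), feasibility implies every $E_s$.

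Call a block *clean* if it contains at most $\sqrt\delta L$ constant claims. At most $\sqrt\delta K/L$ blocks are not clean. We show below that, for a suitable $\tau$, all small $\delta$ and large $K$, every clean block satisfies

$$\mathbb P(E_s)\le e^{-(1-\zeta/2)L\rho}. \tag{11}$$

Lemma 11, applied to the nonconstant claims, then bounds the probability of feasibility by

$$\exp\Big(-\frac{(1-\zeta/2)\,\rho\,(K-L-\sqrt\delta K)}{1+\epsilon}\Big).$$

Since $L=o(K)$ and $\epsilon\to0$ as $\delta\to0$, this proves Lemma 6.

To prove (11), let $\lambda_t$ be the expected number of nonconstant claims equal to $t$, and let $\Lambda=\sum_{t\in I_s}\lambda_t$. The number of such claims in any set has variance at most its mean. On $E_s$ the block contains between $L-W$ and $L+W$ claims, and $n_t\le W$ for each $t\in I_s$.

*Fixed $W$.* Choose $\tau$ so that $2C_We^{-L\rho}\le e^{-(1-\zeta/2)L\rho}$. For small $\delta$, a clean block contains no constant claim, and $\delta^{-1/2}\ge2(L+W)$.

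If $\Lambda>\delta^{-1/2}$, Chebyshev's inequality gives $\mathbb P(E_s)\le4/\Lambda\le4\sqrt\delta$. Otherwise we use Le Cam's coupling [14]. Replace the indicator of $J_i\in I_s$ by a Poisson variable with the same mean, and draw that many independent points from the law of $J_i$ given $J_i\in I_s$. The counts become independent Poisson variables. Their joint law changes in total variation by at most

$$\sum_i\mathbb P(J_i\in I_s)^2\le\delta\Lambda\le\sqrt\delta .$$

With Lemma 12, we get $\mathbb P(E_s)\le C_We^{-L\rho}+4\sqrt\delta$ in both cases. This implies (11) for small $\delta$.

*Growing $W$.* Here $L\rho=\pi^2\tau/2$. Let $q(\tau)$ be the probability that a standard Brownian motion has range at most 1 on $[0,\tau]$. It is classical that $\ln q(\tau)\sim-\pi^2\tau/2$ as $\tau\to\infty$; the law of the range is computed in [15]. Choose $\tau$ with $q(\tau-1)<e^{-(1-\zeta/2)\pi^2\tau/2}$. It suffices to prove that $\limsup\mathbb P(E_s)\le q(\tau-1)$ along any sequence of clean blocks with $\delta\to0$ and $W\to\infty$.

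By Chebyshev's inequality, $\mathbb P(E_s)\to0$ along the blocks where $\Lambda<(\tau-\frac12)W^2$ or where some $\lambda_t>2W$. We may therefore assume that neither occurs. Fix an integer $m$. An initial part of the block can then be cut into $m$ consecutive intervals, each with $\sum\lambda_t=(\tau-1)W^2/m+O(W)$.

Count the nonconstant claims in these intervals, center the counts, and divide by $W$. The resulting vector is a sum of independent vectors of norm $O(1/W)$. Its covariance is $\frac{\tau-1}m\mathrm{Id}+O(\delta+1/W)$. By the Lindeberg central limit theorem, it converges in law to the increments of Brownian motion on a regular grid of $[0,\tau-1]$.

The event $E_s$ confines this vector to a deterministic translate of a symmetric convex set, namely the set of vectors whose partial sums have range at most 1. We now use two classical facts.

- Convergence in law to a nondegenerate Gaussian is uniform over convex sets [16].
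- Translating a symmetric convex set cannot increase its centered Gaussian measure [17].

Hence $\limsup\mathbb P(E_s)$ is at most the probability that the Brownian motion has range at most 1 on the grid. Letting $m\to\infty$ along powers of 2 gives $q(\tau-1)$. ■

## Appendix B
## Proof of Lemma 8

*(a)* The matrix $e^{-1}T_W$ is the transition matrix of a walk with steps $\mathrm{Poisson}(1)-1$, killed when it leaves $\{0,\dots,W-1\}$. Let $d$ index the largest entry of a positive right Perron vector. Then row $d$ of $(e^{-1}T_W)^m$ sums to at least $e^{-mR_W}$.

Let $y_1<y_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Put $J_k=\max(0,\lceil y_k\rceil-d)$ and $D(t)=\#\{k\ge1:J_k\le t\}-t$. The variable $D(0)$ is Poisson with mean $d$, so by Stirling's bound it equals $d$ with probability at least $1/(eW)$. Thus, with probability at least $e^{-mR_W}/(eW)$, we have $0\le D(t)\le W-1$ for $0\le t\le m$.

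On this event $J_k\le k\le J_k+W-1$ for all $k\le m$. The first inequality follows from $D(k)\ge0$. The second follows from $D(k-W)\le W-1$ if $k\ge W$, and from $J_k\ge0$ otherwise. In particular $J_m\ge1$, and $\lceil y_m\rceil=J_m+d$ takes one of $W$ values. For one of these values, say $\ell$,

$$\mathbb P\big(J_1,\dots,J_m\text{ are }W\text{-feasible and }\lceil y_m\rceil=\ell\big)\ge\frac{e^{-mR_W}}{eW^2}.$$

Where $\lceil y_m\rceil=\ell$, the density of $(y_1,\dots,y_m)$ is $e^{-y_m}\le e^{1-\ell}\le e\,m!/\ell^m$. The last expression is $e$ times the density of $m$ sorted uniform points of $(0,\ell]$. We can therefore take for $\nu_{m,W}$ the law of $\max(0,Y-d)$, with $Y$ uniform on $\{1,\dots,\ell\}$.

*(b)* Let $\omega=\pi/(W+1)$, $s=\omega/\sin\omega$, and $z=se^{\mathrm i\omega}=\omega\cot\omega+\mathrm i\omega$. Then $\mu:=e^z/z=e^{\omega\cot\omega}/s$ is real, and $\ln\mu=1-\omega^2/2+O(\omega^4)$. The sequence $\phi_d=\operatorname{Im}z^{d+1}=s^{d+1}\sin((d+1)\omega)$ satisfies

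$$\sum_{n\ge0}\frac{\phi_{d+n-1}}{n!}=\mu\,\phi_d .$$

We have $\phi_{-1}=0$, $\phi_d\ge\sin\omega$ for $0\le d<W$, and $\phi_d\le0$ for $W\le d\le2W+1$. For $0\le d<W$ it follows that

$$\sum_{d'=0}^{W-1}T_W(d,d')\phi_{d'}\ge\mu\phi_d-\sum_{n>W}\frac{s^{W+n}}{n!}\ge\big(\mu-o(W^{-2})\big)\phi_d .$$

The Collatz–Wielandt bound gives $\mu_W\ge\mu-o(W^{-2})$, which proves (b). ■

## Appendix C
## Proof of Proposition 10

Apply Prop. 3 with $\kappa=1$. Then $b=o(K/W^2)$ and $K/W^2\to\infty$. Fix $\gamma\in(0,1)$ and a bounded function $\bar a$ on $(0,1)$ with integral zero. As in the proof of Prop. 5, fix $S$, a message and a map $F$, which gives independent claims $J_i$. We show that the event

$$\exists\,r:\quad J_i\le r_i\le J_i+W-1\ \text{ for all }i,\qquad\Big|\frac1K\sum_i\bar a(U_i)\psi(r_i/K)\Big|>C'\gamma \tag{12}$$

has probability $O(e^{-cK/W^2})$. Here $C'$ depends only on $\bar a$ and $\psi$, and $c>0$ may also depend on $\gamma$.

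Projecting the claims onto $[2-W,K]$ can only enlarge this event, so we assume that they lie there. Cover this interval by at most $2K/L$ disjoint blocks of length $L=\lceil32W^2/\gamma\rceil$. By the counting that gives (5), feasibility confines the number of claims in each block to a fixed set of at most $2W$ values, none larger than $L+W\le2L$. Let $E_s$ be this constraint for block $s$.

Draw two independent copies of each claim. Call user $i$ *split* if his copies fall in different blocks, and let $q_i$ be the probability of this.

*Case 1: $\sum_iq_i\ge2\gamma K$.* By Hoeffding's inequality, at least $\gamma K$ users are split, except with probability $e^{-2\gamma^2K}$. Condition on such copies, and generate each claim by choosing one of its two copies with a fair coin. The count in block $s$ is then a constant plus a $\mathrm{Bin}(k_s,1/2)$ variable, where $\sum_sk_s\ge2\gamma K$.

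The blocks with $k_s<16W^2$ contribute at most $\gamma K$ to this sum. Every other block satisfies $\mathbb P(E_s)\le e^{-k_s/(16L)}$, for the following reasons.

- If $k_s\le8L$, then $\mathbb P(E_s)\le2W/\sqrt{k_s}\le1/2$.
- If $k_s>8L$, the binomial variable must be less than $k_s/4$, which has probability at most $e^{-k_s/8}$.

Finner's inequality [12] states that $\mathbb P(\bigcap_sE_s)\le\prod_s\mathbb P(E_s)^{1/2}$ when the events are functions of independent variables, each of which affects at most two events. This is the case for our coins. So the claims are feasible with probability at most $e^{-2\gamma^2K}+e^{-\gamma K/(32L)}$.

*Case 2: $\sum_iq_i<2\gamma K$.* User $i$ misses his most likely block with probability at most $q_i$. Except with probability $e^{-2\gamma^2K}$, at most $3\gamma K$ users do so. Under (12), the others satisfy $|r_i-j_i|\le L+W=o(K)$ for some deterministic $j_i\in[1,K]$. Hoeffding's inequality also gives $|\frac1K\sum_i\bar a(U_i)\psi(j_i/K)|\le\gamma$, except with probability exponentially small in $K$. Since $\psi$ is bounded and Lipschitz on $[0,1]$, these facts exclude (12) for a suitable $C'$.

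Summing over the $H2^b$ messages and maps, the probability that (12) occurs for any of them tends to 0. Now take $\bar a=\tilde a-\int\tilde a$, where $\tilde a$ is bounded and close to $a$ in $L^1$. We have $\frac1K\sum_i\psi(r_i/K)\to\int\psi$ and $\frac1K\sum_i|a-\tilde a|(U_i)\to\int|a-\tilde a|$. Since $\gamma$ and the approximation error are arbitrary, for every $\eta'>0$

$$\mathbb P\Big(\text{the outcome is }\Delta\text{-accurate and }\Big|A(r)-\int_0^1a\int_0^1\psi\Big|>\eta'\Big)\to0 .$$

This applies in particular to the NE of a random order, which is a scheme with $b=0$. The result follows from (6). ■
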